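\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\bf Forecasting the First Charge-Off:\\ Minimax Rates in a Panel Tobit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how quickly a cross-section of $N$ short censored time series reveals the predictive distribution for the next period when the distribution of heterogeneous coefficients is nonparametric. In a Gaussian panel Tobit model with a latent lag, heteroskedasticity, and correlated random effects, a polynomial rate is attainable if and only if initial deviations from steady state have a sub-Gaussian lower tail. With tail index $p$ the minimax rate is $(\ln N)^{-p/2}$. Under stationarity and homoskedasticity the rate is polynomial, and its exponent falls short of $1/2$ by an amount of exact order $T^{-2/3}$, where $T$ is the length of the panel. Without censoring the shortfall is $O(1/T)$. The upper bounds cover the whole predictive distribution. The lower bounds hold for a single number: the probability that a unit that has reported only zeros reports a positive value next.
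\end{abstract}

\noindent JEL CLASSIFICATION: C14, C23, C24, C53

\noindent KEY WORDS: Density forecasts, empirical Bayes, initial conditions, minimax rates, panel data, Tobit model.

\section{Introduction}

This paper studies how well one can forecast units whose histories are partly or entirely censored. Liu, Moon, and Schorfheide (2023), henceforth LMS, predict the loan charge-off rates of small banks with a dynamic panel Tobit model. In their baseline sample of residential real estate loans, 61\% of the banks never record a charge-off. The forecast for such a bank comes almost entirely from the cross-sectional distribution of the heterogeneous coefficients, which LMS estimate flexibly and use as a prior. How many banks does it take to learn the probability of a first charge-off?

The answer is not apparent from the uncensored case. A Gaussian mixing distribution can in general be recovered only at a logarithmic rate, whereas posterior means can be recovered at nearly the parametric rate. The probability of a first charge-off is a feature of the joint law of one more period than has been observed, and it concerns units for which no latent value has been observed at all.

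We obtain two main results. First, we consider a model with heteroskedasticity and an initial condition that may depend arbitrarily on the other heterogeneous coefficients. The minimax error of density forecasts is then governed by the lower tail of the gap between a unit's initial position and its steady state. A polynomial rate is possible if and only if this tail is sub-Gaussian. If the tail has index $p$, the rate is exactly $(\ln N)^{-p/2}$, and a longer panel changes only the constant.

Second, we remove this obstacle by considering a stationary homoskedastic model. The minimax error then lies between $N^{-1/2+aT^{-2/3}}$ and $N^{-1/2+AT^{-2/3}}$, where the positive constants $a$ and $A$ do not depend on $T$. Thus, the root-$N$ rate is unattainable for every $T$, and the price of censoring is the change from $1/T$ to $T^{-2/3}$ in the exponent. Both upper bounds allow for unknown persistence, and both yield frequentist rates for the coverage of the average-coverage set forecasts proposed by LMS.

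Three strands of earlier work are relevant. The first concerns forecasting with an estimated prior. Jiang and Zhang (2009) obtain nearly parametric regret for Normal means. In linear panels, Liu, Moon, and Schorfheide (2020) establish ratio optimality of point forecasts, Liu (2023) proves convergence of Bayesian density forecasts to the oracle, and Song, Lee, and Ng (2026) prove regret consistency under rich heterogeneity. Sarkar, Mukherjee, and Yano (2026) derive rates for predictive densities in linear mixed models over prior classes with parametric entropy. Kim and Sen (2026) obtain polynomial minimax exponents for posterior densities, and rates for marginal coverage sets, when the prior is itself a Gaussian mixture. None of these papers has censoring. The link between Gaussian prediction and the heat equation, which we use, appears in George, Liang, and Xu (2006).

The second strand deals with censored panels. Honor\'e (1992) and Hu (2002) estimate common parameters from symmetries that survive on the uncensored region. Our treatment of the autoregressive coefficient is a differential version of their idea. The closest result on forecasts is Theorem~2.1 of LMS. It shows that coverage frequencies converge, without a rate, when the posterior of a finite-dimensional parameter concentrates and the data are drawn from the Bayesian model. We know of no earlier rate, upper or lower, for forecasts in a panel Tobit model with nonparametric heterogeneity.

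The third strand is the prediction of unseen species (Good and Toulmin, 1956), which our problem resembles. Polyanskiy and Wu (2019) solve that problem by combining the modulus of continuity of Donoho and Liu (1991) with complex analysis, and we follow the same strategy. The analytic problem is different here: a solution of the heat equation, observed on a half-line at finitely many times, has to be continued backward in time. Holomorphic functions on sectors also appear in work on qualitative backward uniqueness; see Li and \v{S}ver\'ak (2012).

Section~\ref{sec:model} describes the model, the loss, and the forecast. Section~\ref{sec:rates} states and discusses the results, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Model and Forecast Evaluation}\label{sec:model}

We use the LMS law of motion without regressors. For $i=1,\ldots,N$,
\begin{equation}\label{eq:model}
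y_{it}=y_{it}^*\I\{y_{it}^*\ge0\},\qquad
y_{it}^*=\lambda_i+\rho y_{it-1}^*+\sigma_iu_{it},\qquad
y_{i0}^*=\mu_i+d_i+\frac{\sigma_iu_{i0}}{\sqrt{1-\rho^2}},
\end{equation}
where the $u_{it}$ are iid $N(0,1)$. Here $\mu_i=\lambda_i/(1-\rho)$ is the steady state of unit $i$ and $d_i$ is its initial deviation from the steady state. The triples $(\mu_i,d_i,\sigma_i)$ are iid draws from an unknown distribution $G$, independent of the shocks. Equivalently,
\[
y_{it}^*=\mu_i+\rho^td_i+\sigma_ie_{it},
\]
where $e_{it}$ is a stationary Gaussian AR(1) process with unit innovation variance. The forecaster observes $Y_{i,0:T}=(y_{i0},\ldots,y_{iT})$ for all $i$ and predicts $y_{iT+1}$. We hold $T\ge6$ fixed and let $N\to\infty$.

\subsection{Parameter Spaces}

Let $\vartheta=(\rho,G)$. Fix $\bar\rho\in(0,1)$, $0<\underline\sigma\le\bar\sigma$, and $M\ge6$. The space $\Theta$ is defined by
\[
0\le\rho\le\bar\rho,\qquad \underline\sigma\le\sigma_i\le\bar\sigma,\qquad \E[|\mu_i|+|d_i|]\le M .
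\]
We study two kinds of subsets.

\step{Correlated random effects.} Let $\Psi$ be nonincreasing with $0\le\Psi(r)\le\min\{1,M/r\}$. The set $\Theta(\Psi)$ adds the restriction that $\PP\{d_i\le-r\}\le\Psi(r)$ for all $r>0$. The largest admissible $\Psi$ gives $\Theta$ itself.

\step{Stationarity and homoskedasticity.} The set $\Theta_s$ imposes $d_i=0$, $\sigma_i=\sigma$ for an unknown constant $\sigma$, and $\E[e^{|\mu_i|}]\le M$.

\subsection{Evaluating Density Forecasts}

Let $P^t_\vartheta$ be the law of $Y_{i,0:t}$. An oracle who knows $\vartheta$ reports the conditional law $p_\vartheta(\cdot|Y_{i,0:T})$ of $y_{iT+1}$. Feasible forecasts $\hat p_1,\ldots,\hat p_N$ may depend on the entire sample. With $\|\cdot\|$ denoting the total variation norm, the minimax risk over a class $\mathcal C\subset\Theta$ is
\begin{equation}\label{eq:risk}
R_N(\mathcal C)=\inf_{\hat p}\sup_{\vartheta\in\mathcal C}
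\E_\vartheta\Big[\frac1N\sum_{i=1}^N\big\|\hat p_i-p_\vartheta(\cdot|Y_{i,0:T})\big\|\Big].
\end{equation}
The probability of a first charge-off is $q(\vartheta)=\PP_\vartheta\{y_{iT+1}>0\,|\,Y_{i,0:T}=0\}$. If only errors in this probability are counted, the risk is
\[
R_N^0(\mathcal C)=\inf_{\hat q}\sup_{\vartheta\in\mathcal C}
\E_\vartheta\Big[\frac1N\sum_{i=1}^N\I\{Y_{i,0:T}=0\}\,|\hat q_i-q(\vartheta)|\Big]\le R_N(\mathcal C).
\]
By the inequalities of Pinsker and Jensen, the minimax regret in the log predictive score is at least $R_N(\mathcal C)^2/2$.

\subsection{A Minimum-Distance Forecast}

Let $\Delta(P,Q)$ be the supremum of $|P(B)-Q(B)|$ over rectangles $B\subset\mathbb R^{T+1}$, and let $\hat P_{-i}$ be the empirical distribution of the histories of all units other than $i$. Choose $\hat\vartheta_i\in\mathcal C$ to minimize $\Delta(P^T_\vartheta,\hat P_{-i})$ to within $1/N$.\footnote{Searching over a countable $\Delta$-dense subset makes this choice measurable.} The \emph{minimum-distance forecast} is $\hat p_i=p_{\hat\vartheta_i}(\cdot|Y_{i,0:T})$. It attains all upper bounds below.

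\section{Rates of Convergence}\label{sec:rates}

\subsection{Correlated Random Effects and Heteroskedasticity}

\begin{theorem}\label{thm:cre}
There are constants $c,C>0$, depending only on $(T,\bar\rho,\underline\sigma,\bar\sigma,M)$, such that for all large $N$
\[
c\,\Psi\big(C\sqrt{\ln N}\big)\le R^0_N(\Theta(\Psi))\le R_N(\Theta(\Psi))\le C\,\Psi\big(c\sqrt{\ln N}\big)+CN^{-c}.
\]
In particular:
\begin{itemize}
\item[(i)] If $\Psi(r)=\min\{1,r^{-p}\}$ with $p\ge1$, both risks are of exact order $(\ln N)^{-p/2}$.
\item[(ii)] Either risk is $O(N^{-b})$ for some $b>0$ if and only if $\Psi(r)=O(e^{-b'r^2})$ for some $b'>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:cre}. The lower bound comes from units that start far below a positive steady state. Their latent paths rise steadily and cross zero between $T$ and $T+1$. Once the initial gap is a large multiple of $\sqrt{\ln N}$, none of these units is likely to produce a positive observation in the sample. They cannot be told apart from units that will remain at zero.

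The upper bound shows that such units are the only reason for a rate slower than polynomial. Unknown persistence, heteroskedasticity, and a heavy upper tail of $d_i$ together contribute only the term $N^{-c}$. Every finite mixture of Normals has sub-Gaussian tails, so the mixture specification of LMS carries a restriction on initial conditions that matters for forecasting.

\subsection{Stationary Initial Conditions}

Because $\Theta_s\subset\Theta(0)$, Theorem~\ref{thm:cre} gives a polynomial rate on $\Theta_s$ for every $T\ge6$. The next theorem determines how the exponent depends on $T$.

\begin{theorem}\label{thm:stat}
There are constants $a,A>0$, depending only on $(\bar\rho,\bar\sigma)$, such that for every $T\ge6$ and all sufficiently large $N$
\[
N^{-1/2+aT^{-2/3}}\le R_N^0(\Theta_s)\le R_N(\Theta_s)\le N^{-1/2+AT^{-2/3}} .
\]
The lower bound remains valid if $(\rho,\sigma)$ is fixed at any known admissible value and the density of $\mu_i$ is known to lie within a factor of two of the $N(0,1)$ density.
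\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The power $2/3$ arises as follows. Take two candidate distributions for $\mu_i$ that fit the data equally well, and let $h(\cdot,s)$ be their difference convolved with $N(0,s)$. A set of $k$ periods with positive observations shows that $h(x,s)$ is small for $x\ge0$ at a variance $s$ of order $1/k$. Normalize the smallest of these variances to one. The forecast then depends on $h(\cdot,1-\tau)$ with $\tau$ of order $1/T$. Let $\phi$ be the $N(0,1)$ density and consider the half-line average
\[
H(w)=\int_0^\infty h(wx,1)\phi(x)\,dx,\qquad\text{which satisfies}\qquad H(w)+H(-w)=h(0,1+w^2).
\]
Units that are never censored force $H$ to be small on the complex sector $|\arg w|<\pi/4$. Shorter spells force it to be small at a sequence of points on the negative axis. This leaves two wedges of opening $3\pi/4$, in which the loss in the exponent grows like $|w|^{4/3}$. The forecast requires $w=\pm\mathrm i\sqrt\tau$, so the loss is of order $T^{-2/3}$.

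Without censoring, $|h(x,1)|\le e^{-L}$ would hold on the whole line, with $L\approx\frac12\ln N$. The three-lines theorem then gives $|h(x+\mathrm iy,1)|\le e^{-L+\sqrt{2L}|y|}$ for $|y|\le\sqrt{2L}$. Beyond that range, the modulus is at most $e^{y^2/2}$. Inserting these bounds into $h(x,1-\tau)=\int h(x+\mathrm i\sqrt\tau y,1)\phi(y)dy$ yields the classical estimate $Ce^{-(1-\tau)L}$, a loss of only $O(1/T)$.

\subsection{Set Forecasts}

Let $C_1,\ldots,C_N$ be sets, computed from the sample, that satisfy $\frac1N\sum_i\hat p_i(C_i)=1-\alpha$. The common-threshold highest density sets of LMS are the leading example. Conditional on the sample, the $y_{iT+1}$ are independent draws from the oracle forecasts. Therefore,
\[
\sup_{\vartheta\in\mathcal C}\E_\vartheta\Big|\frac1N\sum_{i=1}^N\I\{y_{iT+1}\in C_i\}-(1-\alpha)\Big|
\le\frac{\bar R_N}{2}+\frac1{2\sqrt N},
\]
where $\bar R_N$ is the maximal risk of $\hat p$. For the minimum-distance forecast, Theorems~\ref{thm:cre} and~\ref{thm:stat} turn this into a coverage rate that holds uniformly over the true parameter.

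\section{Conclusion}\label{sec:concl}

The units that have only reported zeros account for the rates found in this paper. With a latent lag and a free initial condition, their forecasts rest on a tail assumption. Under stationarity and homoskedasticity the cross-section suffices, at a cost of order $T^{-2/3}$ in the exponent.

The results have limits. They are asymptotic in $N$, the constants in the lower bounds are small, and $a$ and $A$ are far apart. We do not obtain the exact exponent for a given $T$, or its order in $T$ under heteroskedasticity. The lower bounds apply to every procedure, including Bayesian ones, but we do not show that the LMS posterior attains the upper bounds. Regressors and efficient computation are left for future work.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Donoho, D.\ L., and R.\ C.\ Liu (1991): ``Geometrizing Rates of Convergence, II,'' \emph{Annals of Statistics}, 19, 633--667.
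\item George, E.\ I., F.\ Liang, and X.\ Xu (2006): ``Improved Minimax Predictive Densities under Kullback--Leibler Loss,'' \emph{Annals of Statistics}, 34, 78--91.
\item Good, I.\ J., and G.\ H.\ Toulmin (1956): ``The Number of New Species, and the Increase in Population Coverage, When a Sample Is Increased,'' \emph{Biometrika}, 43, 45--63.
\item Honor\'e, B.\ E.\ (1992): ``Trimmed LAD and Least Squares Estimation of Truncated and Censored Regression Models with Fixed Effects,'' \emph{Econometrica}, 60, 533--565.
\item Hu, L.\ (2002): ``Estimation of a Censored Dynamic Panel Data Model,'' \emph{Econometrica}, 70, 2499--2517.
\item Jiang, W., and C.-H.\ Zhang (2009): ``General Maximum Likelihood Empirical Bayes Estimation of Normal Means,'' \emph{Annals of Statistics}, 37, 1647--1684.
\item Kim, T., and B.\ Sen (2026): ``Empirical Bayes Estimation and Inference via Smooth Nonparametric Maximum Likelihood,'' arXiv:2603.27843.
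\item Li, L., and V.\ \v{S}ver\'ak (2012): ``Backward Uniqueness for the Heat Equation in Cones,'' \emph{Communications in Partial Differential Equations}, 37; arXiv:1011.2796.
\item Liu, L.\ (2023): ``Density Forecasts in Panel Data Models: A Semiparametric Bayesian Perspective,'' \emph{Journal of Business \& Economic Statistics}, 41, 349--363.
\item Liu, L., H.\ R.\ Moon, and F.\ Schorfheide (2020): ``Forecasting with Dynamic Panel Data Models,'' \emph{Econometrica}, 88, 171--201.
\item Liu, L., H.\ R.\ Moon, and F.\ Schorfheide (2023): ``Forecasting with a Panel Tobit Model,'' \emph{Quantitative Economics}, 14, 117--159; arXiv:2110.14117.
\item Polyanskiy, Y., and Y.\ Wu (2019): ``Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens,'' arXiv:1902.05616.
\item Sarkar, A., G.\ Mukherjee, and K.\ Yano (2026): ``Empirical Bayes Predictive Density Estimation under Covariate Shift in Large Imbalanced Linear Mixed Models,'' arXiv:2603.27984.
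\item Song, M., S.\ Lee, and S.\ Ng (2026): ``Empirical Bayes Estimation in Heterogeneous Coefficient Panel Models,'' arXiv:2601.07059.
\item Tsybakov, A.\ B.\ (2009): \emph{Introduction to Nonparametric Estimation}, Springer.
\end{list}}

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

We drop the index $i$. Constants $c,C>0$ may change from line to line and may depend on $T$ and the bounds defining $\Theta$. For vectors, inequalities are componentwise and $|\cdot|$ is the maximum norm. Let $O=\{0,\ldots,T\}$ and $F=\{0,\ldots,T+1\}$. For $S\subset F$, let $f_S$ be the density of $y_S^*=(y_t^*)_{t\in S}$ and let $\Sigma_S$ be the covariance matrix of $e_S$. When two parameters $\vartheta$ and $\tilde\vartheta$ are compared, $D_S=f_S-\tilde f_S$.

\section{Preliminaries}

\step{A sector estimate.} Let $U$ be subharmonic in a circular sector with vertex $0$, radius $R$, and opening $\pi/b\le2\pi$, and continuous up to the boundary. If $U\le0$ on the two radii and $U\le B$ on the arc, where $B\ge0$, then
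\begin{equation}\label{eq:sector}
U(w)\le2B\,(|w|/R)^{b}.
\end{equation}
Indeed, after a rotation, $z=(w/R)^b$ maps the sector to the upper half-disc. There the arc has harmonic measure $\frac2\pi\arg\frac{1+z}{1-z}\le2|z|$, and the maximum principle applies.

\step{Reduction of the upper bounds.} Define
\[
\Omega(\epsilon)=\sup\big\{\|P^{T+1}_\vartheta-P^{T+1}_{\tilde\vartheta}\|:\ \vartheta,\tilde\vartheta\in\mathcal C,\ \Delta(P^T_\vartheta,P^T_{\tilde\vartheta})\le\epsilon\big\}.
\]
By the Vapnik--Chervonenkis inequality, $\Delta(P^T_{\hat\vartheta_i},P^T_\vartheta)\le N^{-1/2}\ln N$ outside an event of probability at most $C/N$. The triangle inequality gives $\int\|p_{\tilde\vartheta}(\cdot|y)-p_\vartheta(\cdot|y)\|dP^T_\vartheta(y)\le2\|P^{T+1}_\vartheta-P^{T+1}_{\tilde\vartheta}\|$. Because $\hat\vartheta_i$ is independent of $Y_{i,0:T}$, the minimum-distance forecast has risk at most
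\begin{equation}\label{eq:modulus}
2\,\Omega(N^{-1/2}\ln N)+C/N .
\end{equation}

\step{Reduction of the lower bounds.} Suppose that $\vartheta_0,\vartheta_1\in\mathcal C$ satisfy $\|P^T_{\vartheta_1}-P^T_{\vartheta_0}\|\le1/N$ or $\chi^2(P^T_{\vartheta_1},P^T_{\vartheta_0})\le1/N$. Write $Z_j^t=\PP_{\vartheta_j}\{Y_{0:t}=0\}$. Then
\begin{equation}\label{eq:lecam}
R_N^0(\mathcal C)\ge\tfrac1{12}\min\{Z_0^T,Z_1^T\}\,\big(|Z_1^{T+1}-Z_0^{T+1}|-|Z_1^T-Z_0^T|\big).
\end{equation}
To see this, note that on $\{Y_{i,0:T}=0\}$ the forecast $\hat q_i$ is a function of the other $N-1$ histories. Their two laws $Q_0,Q_1$ satisfy $\int\min\{dQ_0,dQ_1\}\ge1/(2e)$; for the $\chi^2$ case see Tsybakov (2009, Lemmas 2.6 and 2.7). Under one of the two parameters the expected error is thus at least $|q(\vartheta_1)-q(\vartheta_0)|/(4e)$. Now use $q(\vartheta_j)=1-Z_j^{T+1}/Z_j^T$.

\begin{lemma}\label{lem:basic}
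Let $\vartheta,\tilde\vartheta\in\Theta$ satisfy $\Delta(P^T_\vartheta,P^T_{\tilde\vartheta})\le\epsilon<1$ and let $\eta\in(0,1)$. With $C$ allowed to depend on $\eta$:
\begin{itemize}
\item[(i)] $\|P^t_\vartheta-P^t_{\tilde\vartheta}\|\le C\sum_{\emptyset\ne S\subset\{0,\ldots,t\}}\int_{y>0}|D_S(y)|dy$ for $t\in\{T,T+1\}$.
\item[(ii)] $|D_S(y)|+|\nabla D_S(y)|\le C\epsilon^{1-\eta}$ for nonempty $S\subset O$ and $y\ge0$.
\item[(iii)] $|\rho-\tilde\rho|\le C\epsilon^{1-\eta}$. If $\vartheta,\tilde\vartheta\in\Theta_s$, then also $|\sigma-\tilde\sigma|\le C\epsilon^{1-\eta}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) Fix the set of censored periods and expand the product of $1-\I\{y_j^*>0\}$ over these periods. Each term is, up to sign, a marginal of some $D_S\I\{y>0\}$. The term with $S=\emptyset$ cancels.

(ii) All derivatives of $D_S$ are bounded uniformly over $\Theta$, and $D_S$ integrates to at most $\epsilon$ in absolute value over any rectangle in the open positive orthant. Choose step functions $k_0,k_1$ supported on $[1,2]$ with $\int x^jk_l(x)dx=\I\{j=l\}$ for $0\le j\le m$. The integral of $D_S(y+bx)$ against $\prod_tk_0(x_t)$ is $O(\epsilon b^{-|S|})$. By Taylor's theorem it equals $D_S(y)+O(b^{m+1})$. Replacing one factor by $k_1$ produces $b$ times a partial derivative in place of $D_S(y)$. Take $b=\epsilon^{1/m}$ with $m$ large.

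(iii) Put $\beta=\rho/(1+\rho+\rho^2)$ and
\begin{align*}
\partial_A&=\partial_{y_1}-\partial_{y_2}, & \ell_A&=y_1-y_2-\beta(y_0-y_3),\\
\partial_B&=\partial_{y_4}-\partial_{y_5}, & \ell_B&=y_4-y_5-\beta(y_3-y_6).
\end{align*}
The interior rows of $\Sigma_O^{-1}$ have nonzero entries $(-\rho,1+\rho^2,-\rho)$, and $\ell_A,\ell_B$ vanish on every path $\mu+\rho^td$. Hence the density $k$ of $y_O^*$ given $(\mu,d,\sigma)$ satisfies
\begin{equation}\label{eq:stein}
\sigma^2\partial_Ak=-(1+\rho+\rho^2)\ell_Ak,\qquad \sigma^2\partial_Bk=-(1+\rho+\rho^2)\ell_Bk .
\end{equation}
It follows that $\ell_B\partial_Af_O=\ell_A\partial_Bf_O$. Write this as $X_0f_O=\beta Xf_O$, where
\[
X_0=(y_4-y_5)\partial_A-(y_1-y_2)\partial_B,\qquad X=(y_3-y_6)\partial_A-(y_0-y_3)\partial_B .
\]
Subtracting the same identity for $\tilde\vartheta$ gives $(\beta-\tilde\beta)Xf_O=(X_0-\tilde\beta X)D_O$. By (ii), this is $O(\epsilon^{1-\eta})$ on the cube $[0,1]^{T+1}$.

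We claim that the maximum of $|Xf_O|$ over the cube is at least $c$. If it were zero, analyticity would give $Xf_O\equiv0$. The trajectories of $X$ are straight lines, because $y_0,y_3,y_6$ are constant along them. But $f_O$ is positive and vanishes at infinity, so it cannot be constant along a line. Thus the maximum is positive. It is also lower semicontinuous on $\Theta$, which is compact under weak convergence of $G$. This proves the claim. Since $d\beta/d\rho\ge c$ on $[0,\bar\rho]$, the bound for $\rho$ follows.

On $\Theta_s$, (\ref{eq:stein}) holds with $f_O$ in place of $k$. The same argument with $\partial_A$ in place of $X$ then bounds $|\sigma^2-\tilde\sigma^2|$. $\blacksquare$

\medskip
Replacing $\tilde\rho$ by $\rho$, and on $\Theta_s$ also $\tilde\sigma$ by $\sigma$, keeps $\tilde\vartheta$ in its class. By (iii) and $\E|d|\le M$, it moves $P^{T+1}_{\tilde\vartheta}$ by at most $C\epsilon^{1-\eta}$, because uniformly nondegenerate Normal laws are Lipschitz in their means and covariances. Let $\Omega_=$ be the modulus restricted to pairs with equal common parameters. Then
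\begin{equation}\label{eq:equal}
\Omega(\epsilon)\le\Omega_=(C\epsilon^{1-\eta})+C\epsilon^{1-\eta}\qquad\text{for every }\eta\in(0,1).
\end{equation}

\section{Proof of Theorem~\ref{thm:cre}}\label{app:cre}

\subsection{Lower Bound}

Set $\rho=\bar\rho$, $\sigma=\underline\sigma$, $r=C\sqrt{\ln N}$, and $\pi_N=\Psi(r)/2$. Under $\vartheta_j$, $j=0,1$, let $(\mu,d)=(0,0)$ with probability $1-\pi_N$, and
\[
(\mu,d)=\big(jr\rho^T(1+\rho)/2,\ -r\big)\quad\text{with probability }\pi_N .
\]
Both parameters lie in $\Theta(\Psi)$, because $2r\pi_N\le M$. The mean path of the rare type is below $-cr$ for $t\le T$. At $T+1$ it is below $-cr$ if $j=0$ and above $cr$ if $j=1$. For $C$ large, its latent path has the signs of its mean path with probability at least $1-1/N$. Hence
\[
\|P^T_{\vartheta_1}-P^T_{\vartheta_0}\|\le2\pi_N/N,\qquad |Z_1^{T+1}-Z_0^{T+1}|\ge\pi_N(1-2/N),\qquad Z_j^T\ge c .
\]
Now apply (\ref{eq:lecam}).

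\subsection{Upper Bound}

Consider a pair with the same $\rho$ at distance at most $\epsilon$, where $\epsilon$ is small. Let $\nu=G-\tilde G$ and $L=\frac12\ln(1/\epsilon)$. By Lemma~\ref{lem:basic}(ii), $|D_S|\le e^{-L}$ on the nonnegative orthant for all $S\subset O$.

\step{Step 1: Continuation to complex arguments.} The function $D_O$ is entire and $|D_O(z)|\le Ce^{C|\mathrm{Im}\,z|^2}$. Thus $\ln|D_O|\le CL$ for $|z|\le\sqrt L$. Let the coordinates leave $[0,\sqrt L]$ one at a time, and apply (\ref{eq:sector}) with $b=1/2$ to the disc of radius $\sqrt L$ slit along this segment. Each coordinate that is allowed to range over $|z_t|\le c_1\sqrt L$ raises the bound on $\ln|D_O|$ by at most $CL\sqrt{c_1}$. For small $c_1$,
\[
|D_O(z)|\le e^{-L/2}\qquad\text{for all complex }|z|\le c_1\sqrt L .
\]

\step{Step 2: Adding a period.} Let $B$ have rows $(1,\rho^t)$, $t\in O$. Put $\theta=(\mu,d)'$ and $J=B'\Sigma_O^{-1}B$. For $v\in\mathbb C$ and $x\in\mathbb C^2$ define the entire function
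\[
\Lambda(v,x)=\int\det(2\pi\sigma^2\Sigma_O)^{-1/2}\exp\Big\{-\frac{v-2x'\theta+\theta'J\theta}{2\sigma^2}\Big\}\,d\nu .
\]
Then $D_O(z)=\Lambda(z'\Sigma_O^{-1}z,B'\Sigma_O^{-1}z)$. Fix a real $w$ with $B'\Sigma_O^{-1}w=0$ and $w'\Sigma_O^{-1}w=1$. Any $(v,x)$ is obtained from $z=BJ^{-1}x+(v-x'J^{-1}x)^{1/2}w$. Step~1 and Cauchy's estimate therefore give $|\partial_v\Lambda|\le e^{-L/2}$ for $|v|\le c_2L$ and $|x|\le c_2\sqrt L$.

The $N(0,\sigma^2)$ density at $u$ equals $(2\pi\sigma^2)^{-1}\int e^{(2\mathrm i\xi u-\xi^2)/(2\sigma^2)}d\xi$. Apply this with $u=s-(1-\rho)\mu$, where $s=y_{T+1}-\rho y_T$. For real $y$, with $v=y_O'\Sigma_O^{-1}y_O$ and $x=B'\Sigma_O^{-1}y_O$, we obtain
\[
D_F(y)=-\frac1\pi\int_{\mathbb R}\partial_v\Lambda\big(v+\xi^2-2\mathrm i\xi s,\ x-\mathrm i\xi(1-\rho,0)'\big)\,d\xi .
\]
The integrand is always bounded by $Ce^{-\xi^2/(2\bar\sigma^2)}$. It is bounded by $e^{-L/2}$ when $|y|$ and $|\xi|$ are below a small multiple of $\sqrt L$. Hence there is a small $c_3>0$ such that, with $r=c_3\sqrt L$,
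\begin{equation}\label{eq:local}
|D_F(y)|\le e^{-c_3L}\qquad\text{for }|y|\le3r .
\end{equation}

\step{Step 3: Translation.} Steps 1 and 2 do not use the moment bounds. Shifting $(\mu,d)$ by a constant under both distributions replaces $D_S(y)$ by $D_S(y+m_S)$, for an arbitrary path $m_t=\mu_0+\rho^td_0$. If $m\ge0$ on $F$, the bound on the orthant is preserved. Thus (\ref{eq:local}) holds on the set $\mathcal D$ of points within distance $3r$ of some nonnegative path of this form.

Suppose that $y_{T+1}^*>0$, $|\sigma e_F|\le r$, and $d>-r$. Then $\mu+\rho^{T+1}d\ge-r$, and consequently $\mu+\rho^td\ge-2r$ for all $t\in F$. The path $\mu+2r+\rho^td$ shows that $y_F^*\in\mathcal D$. Under either parameter,
\[
\PP\{y_{T+1}^*>0,\ y_F^*\notin\mathcal D\}\le\Psi(r)+Ce^{-cr^2}.
\]

\step{Step 4: Total variation.} The part of $P^{T+1}_\vartheta$ on $\{y_{T+1}=0\}$ equals $P^T_\vartheta$ minus the marginal of the part on $\{y_{T+1}>0\}$. Using Lemma~\ref{lem:basic}(i) and $\PP\{|y_F^*|>R\}\le C/R$, we find for $R\ge1$
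\begin{align*}
\|P^{T+1}_\vartheta-P^{T+1}_{\tilde\vartheta}\|
&\le\|P^T_\vartheta-P^T_{\tilde\vartheta}\|+2\int_{y_{T+1}>0}|D_F(y)|dy\\
&\le C\big(R^{T+2}e^{-c_3L}+R^{-1}+\Psi(r)+e^{-cr^2}\big).
\end{align*}
The choice $R=e^{c_3L/(T+3)}$ gives $\Omega_=(\epsilon)\le C\Psi\big(c\sqrt{\ln(1/\epsilon)}\big)+C\epsilon^c$. The upper bound follows from (\ref{eq:modulus}) and (\ref{eq:equal}). Statements (i) and (ii) of the theorem follow from the two bounds and the monotonicity of $\Psi$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:stat}: Upper Bound}\label{app:upper}

\subsection{Backward Continuation from a Half-Line}

Let $\nu$ be the difference of two probability measures on $\mathbb R$, and set
\[
h(x,s)=\int(2\pi s)^{-1/2}e^{-(x-\mu)^2/(2s)}\,d\nu(\mu).
\]

\begin{lemma}\label{lem:heat}
Let $\delta>0$, $0<\tau\le1/2$, and $0<\epsilon<1$. Suppose that $\mathcal T\subset[1,\infty)$ meets $[s-\delta,s]$ for every $s\in[1,2]$, and that $|h(x,s)|\le\epsilon$ for all $x\ge0$ and $s\in\mathcal T$. Then
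\[
|h(x,s)|\le C\epsilon^{1-A_0(\tau^{2/3}+(\tau\delta)^{1/3})}\qquad\text{for }x\ge0,\quad1-\tau\le s\le1 ,
\]
where $A_0$ is an absolute constant and $C$ depends only on $(\tau,\delta)$.
\end{lemma}

\noindent{\bf Proof.} Note that $1\in\mathcal T$. The hypothesis is inherited by $h(x+\cdot,\cdot)$ for $x\ge0$, so it suffices to treat $x=0$. We may assume $\tau\le1/4$, since otherwise the claim is trivial for $A_0\ge3$.

\step{Step 1: Half-line averages.} For $s\in\mathcal T$ let $H_s(w)=\int_0^\infty h(wx,s)\phi(x)dx$. Because $|h(z,s)|\le e^{(\mathrm{Im}\,z)^2/2}$, this function is holomorphic for $|w|<1$ and bounded by one for $|w|\le1/2$. We record three properties. First,
\begin{equation}\label{eq:even}
H_s(w)+H_s(-w)=h(0,s+w^2).
\end{equation}
For real $w$ this is the convolution formula for Normals, and it extends analytically.

Second, $H_s(w)=\int_0^\infty h(x,s)w^{-1}\phi(x/w)dx$ for $w>0$, and by continuation for $|\arg w|<\pi/4$. Hence $|H_s(w)|\le\epsilon/\sqrt{\cos(2\arg w)}$ there. Fix $\gamma\in(1,4/3)$, so that $0<\pi-\pi/\gamma<\pi/4$. For a constant $C_\gamma\ge1$,
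\[
|H_s|\le\epsilon_1:=C_\gamma\epsilon\quad\text{on}\quad\mathcal W=\{|\arg w|\le\pi-\pi/\gamma\}.
\]

Third, write $h(z,1)=\sum_na_nz^n$ and let $Z,Z'$ be independent $N(0,1)$ variables. The Taylor coefficients of $H_1$ are $a_n\E|Z|^n/2$, and $H_s(w)=\E[h(wZ+\sqrt{s-1}Z',1)\I\{Z>0\}]$. If $|w|\le r$ and $\sqrt{s-1}\le r\le1/8$, Minkowski's inequality and Cauchy's estimate give
\begin{equation}\label{eq:major}
|H_s(w)|\le\sum_n|a_n|(2r)^n\E|Z|^n\le4\max_{|w'|\le4r}|H_1(w')| .
\end{equation}

Put $L=\ln(1/\epsilon)$, $U_s=\ln^+(|H_s|/\epsilon_1)$, and $m(r)=\max_{|w|\le r}U_1(w)$. On $|w|\le1/2$, each $U_s$ is subharmonic, is at most $L$, and vanishes on $\mathcal W$.

\step{Step 2: A self-improving bound.} Let $r_0=\min\{52^2\sqrt\delta,1/8\}$. We claim that
\begin{equation}\label{eq:growth}
m(r)\le64Lr^\gamma+C\qquad\text{for }r_0\le r\le1/2 ,
\end{equation}
with $C$ depending only on $\delta$. If $r_0=1/8$, this follows from $m\le L$. Otherwise define
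\[
K=\max_{r_0\le r\le1/2}\,(m(r)+2)/r^\gamma .
\]
Take $0<r\le1/8$ and put $\bar r=\max\{r,r_0\}$. Choose $s\in\mathcal T$ and $0\le v\le\sqrt\delta$ with $1+r^2=s+v^2$. By (\ref{eq:major}), $U_s\le m(4\bar r)+\ln4\le K(4\bar r)^\gamma$ on $|w|\le\bar r$. The complement of $\mathcal W$ has opening $2\pi/\gamma$, so (\ref{eq:sector}) yields
\[
U_s(-v)\le2K(4\bar r)^\gamma(\sqrt\delta/\bar r)^{\gamma/2}\le13K(\sqrt\delta\,\bar r)^{\gamma/2}\le\tfrac K4(r_0\bar r)^{\gamma/2}.
\]
By (\ref{eq:even}), $H_1(-r)=H_s(-v)+H_s(v)-H_1(r)$. The last two terms are at most $\epsilon_1$ in modulus, so $U_1(-r)\le U_s(-v)+\ln3$. On the segment $[-1/8,0]$, $U_1$ is therefore dominated by
\[
\Phi(w)=2+\tfrac K4r_0^{\gamma/2}\big(r_0^{\gamma/2}+\mathrm{Re}\,(-w)^{\gamma/2}\big).
\]
This function is harmonic and positive off $\mathcal W$. The negative axis splits the complement of $\mathcal W$ into two sectors of opening $\pi/\gamma$. Applying (\ref{eq:sector}) to $U_1-\Phi$ on each, with $R=1/8$, gives $U_1(w)\le\Phi(w)+32L|w|^\gamma$. Consequently,
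\[
m(r)+2\le4+\tfrac K2r^\gamma+32Lr^\gamma
\]
for $r_0\le r\le1/8$. For $1/8\le r\le1/2$ the same inequality follows from $m\le L$. Thus $K\le4r_0^{-\gamma}+K/2+32L$, which proves (\ref{eq:growth}).

\step{Step 3: Evaluation.} For $r\le r_0$, (\ref{eq:sector}) on the complement of $\mathcal W$ gives $m(r)\le2(r/r_0)^{\gamma/2}m(r_0)$. Combined with (\ref{eq:growth}), this shows that
\[
m(\sqrt\tau)\le128L\max\{\tau^{\gamma/2},(\sqrt\tau\,r_0)^{\gamma/2}\}+C .
\]
Choose $\gamma$, depending on $(\tau,\delta)$, so that the maximum is at most twice its value at $\gamma=4/3$. By (\ref{eq:even}) with $w=\mathrm i\sqrt{1-s}$, we have $|h(0,s)|\le2\epsilon_1e^{m(\sqrt\tau)}$ for $1-\tau\le s\le1$. $\blacksquare$

\subsection{Application to the Panel}

\step{Step 1: Effective sample sizes.} Let $\omega^2=\sigma^2/(1-\rho^2)$. Define $\chi(j)=(1-\rho^j)/(1+\rho^j)$ for $j\ge1$ and $\chi(0)=0$. Suppose that $S$ has $k$ elements with successive gaps $j_1,\ldots,j_{k-1}$. Write $\chi_l=\chi(j_l)$ and $\chi_0=\chi_k=1$. By the Markov property $\Sigma_S^{-1}$ is tridiagonal, and its $l$th row sums to $(1-\rho^2)(\chi_{l-1}+\chi_l)/2>0$. The generalized least squares (GLS) estimate of $\mu$ from $y_S^*$ is thus an average with positive weights. Its variance is
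\begin{equation}\label{eq:nS}
s_S=\omega^2/n_S,\qquad n_S=1+\sum_{l=1}^{k-1}\chi(j_l).
\end{equation}
Being proportional to a GLS precision, $n_S$ is monotone in $S$.

Consider a pair in $\Theta_s$ with the same $(\rho,\sigma)$ at distance at most $\epsilon$, and let $\nu$ be the difference of the two laws of $\mu$. The GLS residuals are independent of the estimate and their law does not involve $\mu$. Therefore $D_S(x,\ldots,x)=c_Sh(x,s_S)$ with $c_S\ge c$, and
\begin{equation}\label{eq:gls}
\int_{y>0}|D_S(y)|dy\le\int_0^\infty|h(x,s_S)|dx .
\end{equation}
Lemma~\ref{lem:basic}(ii) gives $|h(x,s_S)|\le C\epsilon^{1-\eta}$ for $x\ge0$ and $S\subset O$. By stationarity, the same holds for every $S\subset F$ that omits $0$.

\step{Step 2: Sets that span the whole horizon.} Let $S$ have $k$ elements, including $0$ and $T+1$. Its largest gap $j$ exceeds $T/k$. Shorten this gap by one, merging two elements if $j=1$, to obtain a set $S'\subset O$. Write $n'=n_{S'}$ and $\bar\chi=(1-\bar\rho)/(1+\bar\rho)$. Then
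\[
n'\ge\max\{1,k\bar\chi/2\},\qquad 0\le n_S-n'=\chi(j)-\chi(j-1)\le\min\{1,2\bar\rho^{\,j-1}\}.
\]
It follows that
\[
0\le1-s_S/s_{S'}\le\tau_k:=\min\big\{1/2,\ 4\bar\rho^{\,T/k-1}/(k\bar\chi)\big\}.
\]

Let $\mathcal T=\{n'/n_{S''}:\emptyset\ne S''\subset O,\ n_{S''}\le n'\}$. For blocks of consecutive periods, $n_{S''}$ runs from $1$ to $n_O$ in steps of at most one, and $S'$ itself is also admissible. For $s\in[1,2]$, some $n_{S''}$ therefore lies between $n'/s$ and $\min\{n',n'/s+1\}$. For this set,
\[
0\le s-n'/n_{S''}\le4/n'\le\delta_k:=8/(k\bar\chi).
\]
Rescale $\mu$ so that $s_{S'}=1$ and apply Lemma~\ref{lem:heat}. The loss in the exponent is
\[
A_0\big(\tau_k^{2/3}+(\tau_k\delta_k)^{1/3}\big)\le A_1k^{-2/3}\bar\rho^{\,T/(3k)}\le A_2T^{-2/3},
\]
because $x^{2/3}\bar\rho^{\,x/3}$ is bounded on $x>0$. The constants $A_1$ and $A_2$ depend only on $\bar\rho$.

\step{Step 3: Total variation.} The exponential moment bound gives $\int_R^\infty|h(x,s_S)|dx\le Ce^{-R}$. Take $R=\ln(1/\epsilon)$ and use (\ref{eq:gls}) and Lemma~\ref{lem:basic}(i). For every $\eta>0$ we obtain $\Omega_=(\epsilon)\le C\epsilon^{1-A_2T^{-2/3}-\eta}$. By (\ref{eq:modulus}) and (\ref{eq:equal}), the risk is at most $N^{-1/2+A_2T^{-2/3}/2+o(1)}$. The upper bound holds with $A=A_2$. $\blacksquare$

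\section{Proof of Theorem~\ref{thm:stat}: Lower Bound}\label{app:lower}

Fix $(\rho,\sigma)$. We perturb a Normal distribution of $\mu$ in a way that moves $\PP\{Y_{0:T+1}=0\}$ much more than it moves the likelihood of the sample. The construction is indexed by a large number $\kappa$, on which constants do not depend.

\step{Step 1: The Normal baseline.} Let $\mu\sim N(0,1)$ under $\vartheta_0$, and write $\E_0$ for the corresponding expectation. Given $y_S^*$, the variable $\mu$ is Normal with variance $v_S=\omega^2/(\omega^2+n_S)$, where $n_\emptyset=0$. Hence
\[
\tilde\mu:=\mu/\sqrt{v_F}\qquad\text{satisfies}\qquad\tilde\mu\,|\,y_S^*\sim N(a_S'y_S^*,\,v_S/v_F),
\]
where $a_S>0$ is proportional to the GLS weights. By (\ref{eq:nS}), deleting one period from $F$ lowers $n_F$ by $\chi(1)$ or by $2\chi(1)-\chi(2)$. Both are at least $c_\rho=\chi(1)(1-\rho)^2/(1+\rho^2)$. By monotonicity,
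\begin{equation}\label{eq:gap}
v_S/v_F\ge1+\bar\tau\quad\text{for all }S\subsetneq F,\qquad\bar\tau:=\frac{c_\rho}{\omega^2+T+2}<1 .
\end{equation}

Let $\Gamma=\{0\le\arg\xi\le\pi/4\}$ and define the entire function
\[
W(\xi)=\E_0\big[e^{\mathrm i\xi a_F'y_F^*}\,\I\{y_F^*>0\}\big].
\]
Integrate by parts once in each coordinate. Then $(-\mathrm i\xi)^{T+2}W(\xi)$ equals $f_F(0)/\prod_ta_{F,t}$ plus terms that still contain an integral. By a further integration by parts, those terms are $O(1/|\xi|)$ on $\Gamma$. So $W$ has finitely many zeros $\xi_1,\ldots,\xi_J$ in $\Gamma$, listed with multiplicity. Put
\[
Q(\xi)=\xi^3\prod_{j=1}^J(\xi^4-\xi_j^4)=\sum_{j=0}^JQ_j\xi^{4j+3},\qquad Q_J=1 .
\]
The ratio $Q/W$ is holomorphic near $\Gamma$ and polynomially bounded on $\Gamma$.

\step{Step 2: An oscillating weight.} For $\zeta$ in the interior of $\Gamma$, the number $1-\zeta^{-4}$ lies in the upper half-plane. Using the principal branch, define
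\[
g(\zeta)=(1-\zeta^{-4})^{-\mathrm i\kappa},\qquad\text{so that}\qquad|g(\zeta)|=e^{\kappa\arg(1-\zeta^{-4})}.
\]
This bounded function extends continuously to $\Gamma\setminus\{0,1\}$. Its modulus is $e^{\pi\kappa}$ on $(0,1)$ and one on the rest of the boundary. On $|\zeta|=R>1$ its modulus is at most $e^{2\kappa/R^4}$. For $\varphi$ holomorphic near $\Gamma$, Cauchy's theorem on $\Gamma\cap\{|\zeta|\le R\}$ gives
\begin{equation}\label{eq:contour}
\Big|\int_0^1g(\zeta)\varphi(\zeta)d\zeta\Big|\le3R\,e^{2\kappa/R^4}\max_{\zeta\in\Gamma,\,|\zeta|\le R}|\varphi(\zeta)| .
\end{equation}

On $(0,1)$ we have $g(\zeta)=e^{\pi\kappa}\zeta^{4\mathrm i\kappa}(1-\zeta^4)^{-\mathrm i\kappa}$. The Beta integral and the reflection formula for the Gamma function yield
\[
B_l:=\int_0^1g(\zeta)\zeta^{4l+3}d\zeta=\frac{\pi\kappa e^{\pi\kappa}}{4\sinh(\pi\kappa)}\cdot\frac{\prod_{j=1}^l(j+\mathrm i\kappa)}{(l+1)!}.
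\]
In particular, $|B_{l+1}|\ge|B_l|\ge\kappa^l/l!$ whenever $l+2\le\kappa$.

\step{Step 3: Growth of order $2/3$.} From now on write $\xi=\sqrt\kappa\,\zeta$ inside integrals, and define the entire function
\[
V(\tau)=\int_0^1g(\zeta)Q(\xi)e^{\tau\xi^2/2}d\zeta .
\]
We show that for large $\kappa$ there is a $\tau_*\in(0,\bar\tau]$ such that
\begin{equation}\label{eq:V}
\ln|V(\tau_*)|\ge\kappa\bar\tau^{2/3}/7776 .
\end{equation}

The coefficient of $\tau^{2l}$ in $V$ is
\[
\frac{(\kappa/2)^{2l}}{(2l)!}\sum_{j=0}^JQ_j\kappa^{2j+3/2}B_{l+j}.
\]
For $l\le\kappa/4$ and $\kappa$ large, the term $j=J$ dominates and the sum is at least $|B_l|$ in modulus. Let $r=36^{-3}\bar\tau$ and $l=\lfloor\kappa r^{2/3}/4\rfloor$. Cauchy's estimate and $n!\le n^n$ give, for large $\kappa$,
\[
\max_{|\tau|=r}|V(\tau)|\ge\frac{(\kappa r/2)^{2l}\kappa^l}{(2l)!\,l!}\ge\Big(\frac{\kappa^3r^2}{16l^3}\Big)^l\ge4^l\ge e^{\kappa r^{2/3}/3}.
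\]
On the other hand, (\ref{eq:contour}) with $R=\bar\tau^{-1/6}$ gives $\ln|V|\le3\kappa\bar\tau^{2/3}$ on $|\tau|=\bar\tau$ for large $\kappa$. Let $b_0$ be the maximum of $\ln^+|V|$ on $[-\bar\tau,\bar\tau]$. Applying (\ref{eq:sector}) to $\ln^+|V|-b_0$ on the upper and lower half-discs of radius $\bar\tau$, we get
\[
\kappa r^{2/3}/3\le b_0+6\kappa\bar\tau^{2/3}\,r/\bar\tau,\qquad\text{that is,}\qquad b_0\ge\kappa\bar\tau^{2/3}/7776 .
\]
For $\tau\le0$ we have $|e^{\tau\xi^2/2}|\le1$ on $\Gamma$, so (\ref{eq:contour}) with $R=\kappa^{1/4}$ gives $|V(\tau)|\le\kappa^C$. The maximum is therefore attained at a positive $\tau_*$, which proves (\ref{eq:V}).

\step{Step 4: The perturbation and its effect on the forecast.} Define
\[
\psi(\mu)=\int_0^1g(\zeta)\frac{Q(\xi)}{W(\xi)}\exp\big\{\mathrm i\xi\tilde\mu+(1+\tau_*)\xi^2/2\big\}d\zeta .
\]
Then $|\psi|\le\kappa^Ce^{(\pi+1)\kappa}$ on $\mathbb R$. Moreover, $\E_0[\psi|y_S^*]=\psi_S(a_S'y_S^*)$, where
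\[
\psi_S(z)=\int_0^1g(\zeta)\frac{Q(\xi)}{W(\xi)}\exp\big\{\mathrm i\xi z-(v_S/v_F-1-\tau_*)\xi^2/2\big\}d\zeta .
\]
Let $\Gamma^*=\{0\le\arg z\le3\pi/4\}$, so that $|e^{\mathrm i\xi z}|\le1$ for $\xi\in\Gamma$ and $z\in\Gamma^*$. By (\ref{eq:gap}) and (\ref{eq:contour}) with $R=\kappa^{1/4}$,
\begin{equation}\label{eq:psiS}
|\psi_S(z)|\le\kappa^C\exp\big\{\kappa^{3/4}\,\mathrm{dist}(z,\Gamma^*)\big\}\qquad\text{for }S\subsetneq F,\ z\in\mathbb C .
\end{equation}
In particular, $|\E_0[\psi\,\I\{y_S^*>0\}]|\le\kappa^C$ for all $S\subsetneq F$, including the empty set. For $S=F$ the factor $W$ cancels and this expectation equals $V(\tau_*)$. By inclusion--exclusion,
\begin{equation}\label{eq:zeros}
\big|\E_0[\psi\,\I\{Y_{0:T+1}=0\}]\big|\ge|V(\tau_*)|-\kappa^C,\qquad
\big|\E_0[\psi\,\I\{Y_{0:T}=0\}]\big|+|\E_0\psi|\le\kappa^C .
\end{equation}

\step{Step 5: The effect on the likelihood.} We show that
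\begin{equation}\label{eq:score}
\big|\E_0[\psi|Y_{0:T}]\big|\le\kappa^C(1+|Y_{0:T}|)^{T+1}.
\end{equation}
Suppose that the history equals $y>0$ on $S$ and zero on $Z=O\setminus S$. If $Z$ is empty, (\ref{eq:score}) follows from (\ref{eq:psiS}). Otherwise write $y_Z^*=-x$ and $a_O'y_O^*=z_0-a'x$, where $z_0\ge0$ and $a>0$.

The precision matrix $K$ of $y_O^*$ under $\vartheta_0$ equals $\sigma^{-2}\Sigma_O^{-1}$ minus a positive multiple of $a_Oa_O'$. Because $\rho\ge0$, its off-diagonal entries are nonpositive. Hence $b=-K_{ZS}\,y\ge0$, with $b=0$ if $S$ is empty, and
\[
\E_0[\psi|Y_{0:T}]=\frac{\int_{x>0}\psi_O(z_0-a'x)\,e^{-x'K_{ZZ}x/2-b'x}dx}{\int_{x>0}e^{-x'K_{ZZ}x/2-b'x}dx}.
\]
Restricting the integral to $|x|\le1/(1+|y|)$ shows that the denominator is at least $c(1+|y|)^{-|Z|}$.

In the numerator, substitute $wx$ for $x$ with a scalar $w$. The resulting expression, including the Jacobian $w^{|Z|}$, is holomorphic on $|\arg w|<\pi/4$, because $\psi_O$ is of exponential type. It is constant for $w>0$, and hence on the whole sector. Take $w=e^{-\mathrm i(\pi/4-\eta)}$ with $\eta=\kappa^{-3/2}$. Then $|e^{-wb'x}|\le1$. Since $\arg(-w)=3\pi/4+\eta$ and $\Gamma^*$ is a convex cone, $z_0-wa'x$ lies within $\eta a'x$ of $\Gamma^*$. By (\ref{eq:psiS}), the modulus of the numerator is at most
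\[
\kappa^C\int_{x>0}\exp\big\{\sqrt\eta\,a'x-\tfrac12\sin(2\eta)\,x'K_{ZZ}x\big\}dx\le C\kappa^C\eta^{-|Z|/2}.
\]
This is a fixed power of $\kappa$, which proves (\ref{eq:score}).

\step{Step 6: Two hypotheses.} Take the real or the imaginary part of $\psi$, whichever retains at least half of the first expectation in (\ref{eq:zeros}). Subtract its mean and call the result $\bar\psi$. Under $\vartheta_1$, let $\mu$ have the density
\[
\phi(\mu)\big(1+e^{-5\kappa}\bar\psi(\mu)\big).
\]
Since $\pi+1<5$, the second factor tends to one uniformly. For large $\kappa$ it lies in $[1/2,2]$, and $\vartheta_1\in\Theta_s$ because $2\E_0[e^{|\mu|}]<6$.

The likelihood ratio of one history is $1+e^{-5\kappa}\E_0[\bar\psi|Y_{0:T}]$. By (\ref{eq:score}), $\chi^2(P^T_{\vartheta_1},P^T_{\vartheta_0})\le\kappa^Ce^{-10\kappa}$. This is at most $1/N$ for a suitable $\kappa=(1+o(1))\ln N/10$. Both $Z_0^T$ and $Z_1^T$ are bounded away from zero. Combining (\ref{eq:lecam}), (\ref{eq:V}), and (\ref{eq:zeros}), we obtain for large $N$
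\[
R_N^0(\Theta_s)\ge c\,e^{-5\kappa}\big(e^{\kappa\bar\tau^{2/3}/7776}-\kappa^C\big)\ge N^{-1/2+10^{-5}\bar\tau^{2/3}} .
\]
By (\ref{eq:gap}), $T\bar\tau$ is bounded below by a positive constant that depends only on $(\bar\rho,\bar\sigma)$. This completes the proof. $\blacksquare$

\end{document}
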